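\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\dn}{^{\downarrow}}

\title{Parallel Minimum Cuts from Random Euler Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Geissmann and Gianinazzi that a \emph{minimum cut} of an undirected graph with $n$ vertices, $m$ edges and positive integer weights can be found, with high probability, in $O(m\log^4 n)$ work and $O(\log^3 n)$ depth on a CREW PRAM.

Take a spanning tree that crosses a minimum cut at most twice. Add a suitable random sample of the edges, and double tree edges until all degrees are even. With constant probability, an Euler circuit of the result lists one side of the cut \emph{consecutively}. A single recurrence then finds the best interval of this list. The spanning tree is never decomposed, and no data structure for path updates is needed.
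\end{abstract}

\section{Introduction}

Many fast minimum cut algorithms, sequential or parallel, begin with a reduction of Karger~\cite{Karger00}. It produces a few spanning trees, one of which is likely to have at most two edges crossing a minimum cut. Most of the effort goes into locating these two edges among quadratically many pairs. Geissmann and Gianinazzi~\cite{GG18} were the first to do so with near-linear work and poly-logarithmic depth.

Two things make this search complicated. The first is that the tree branches, so it is usually split into paths or clusters whose interactions must be tracked. The second is that cut values are maintained under a long sequence of updates along tree paths, which a parallel algorithm has to generate and execute all at once.

We avoid both by replacing the tree with a closed walk. The usual walk around a tree uses each edge twice, so it may cross the cut four times. A few random shortcuts bring this number down to two, and then one side of the cut is an interval in the order of first visits. The remaining problem involves only prefix sums.

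\subsection{Preliminaries}

\subsubsection{Graphs}
The input is an undirected graph $G=(V,E)$ without loops or parallel edges. It has $n\ge2$ vertices, $m$ edges, and positive integer weights $w$. A \emph{cut} is a set $C$ with $\emptyset\ne C\subsetneq V$. We write $\delta(C)$ for the set of edges that \emph{cross} $C$, meaning that exactly one endpoint is in $C$. The \emph{value} of $C$ is the total weight $w(\delta(C))$. A \emph{minimum cut} has the least value, which we call $\lambda$. In a rooted tree, $v\dn$ is the set of descendants of $v$, including $v$.

If $G$ is disconnected, any component is a minimum cut. One is found by sorting the edge endpoints, which reveals whether some vertex is isolated, and otherwise computing a spanning forest. We therefore assume that $G$ is connected, so that $n-1\le m<n^2$.

\subsubsection{Model of Computation}
As in~\cite{GG18}, we use the concurrent-read exclusive-write (CREW) PRAM, and arithmetic on weights has unit cost. \emph{Work} counts all operations, and \emph{depth} counts parallel steps.

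\subsubsection{Randomization}
An event has \emph{high probability} if it fails with probability at most $n^{-c}$, where the constant $c$ is arbitrary and affects only the hidden constants. A \emph{Monte Carlo} algorithm is correct with high probability.

Fair random bits suffice for us. To toss a coin with rational bias, compare the first $\Theta(\log n)$ binary digits of the bias with as many fair bits. This costs $O(\log n)$ work and depth. We toss polynomially many coins, so with high probability all of them agree with exact coins. We treat them as exact from now on.

\subsection{Related Work}

\subsubsection{Sequential Minimum Cut}
Karger~\cite{Karger00} searches each spanning tree using dynamic trees, for $O(m\log^3n)$ time in total. Gawrychowski, Mozes and Weimann~\cite{GMW20} reduce this to $O(m\log^2n)$. Mukhopadhyay and Nanongkai~\cite{MN20} observe that the cuts defined by the two sought tree edges share much of their weight, and reduce the search to Monge matrices indexed by pairs of tree paths. The simplest earlier search that we know is due to Bhardwaj, Molina Lovett and Sandlund~\cite{BLS20}. It sweeps the tree in heavy-light order while updating a top tree or, at a logarithmic loss, a search tree over a heavy-light decomposition.

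\subsubsection{Parallel Minimum Cut}
Geissmann and Gianinazzi~\cite{GG18} parallelize Karger's search. Anderson and Blelloch~\cite{AB21} lower the work to $O(m\log^2 n)$ with batched operations on rake-compress trees. L\'opez-Mart\'inez, Mukhopadhyay and Nanongkai~\cite{LMN21} parallelize the Monge approach and obtain $O(m\log n)$ work when $m\ge n^{1+\varepsilon}$ for a fixed $\varepsilon>0$. All three algorithms have depth $O(\log^3n)$.

\subsubsection{Cuts as Intervals}
The plan of turning a minimum cut into an interval is not ours. Gholami, Hajiaghayi and Mittal~\cite{GHM26} and Sun~\cite{Sun} construct a constant number of circular orders such that each near-minimum cut is an interval in one of them. These are the works closest to ours. Their algorithms are sequential and achieve deterministic linear time, by long arguments. For a given tree, Sun covers the relevant edge pairs by paths, colors the paths, and treats heavily loaded edges separately. Our threshold $\tau$ and inequality~\eqref{eq:heavy} appear in~\cite[Section~2.2]{Sun}. Sun also reports an earlier randomized algorithm that captures each fixed optimal cut in a cactus with constant probability; we know it only from the description in~\cite[Section~1.3]{Sun}.

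\subsection{Our Contributions}

We prove the main theorem of~\cite{GG18} with the same bounds and in the same model (Theorem~\ref{thm:main}). We do not improve the best known bounds. Table~\ref{tab:compare} compares the ingredients of the parallel proofs.

Our contribution is the three-step construction of a vertex order in Section~\ref{sec:order}, together with its analysis in Lemma~\ref{lem:order}. To our knowledge it has not been used for minimum cuts, although its parts are familiar. Making a tree Eulerian and shortcutting the circuit is the pattern of Christofides' algorithm~\cite{Christofides}. Completing a random edge set to an even subgraph with tree edges is the cycle space sampling of Pritchard and Thurimella~\cite{PT11}.

The interval search in Section~\ref{sec:interval} evaluates the standard recurrence for minimum prefix sums at all starting points together. Tabulating all states of a node at once is an idea of~\cite{GG18}, generalized in~\cite{AB21}. We need only a small special case and prove it directly. Karger's reduction, the common first step of all these proofs, is proved in Appendix~\ref{sec:packing}. Thus we rely only on classical parallel primitives and, in the appendix, on Karger's sampling theorem.

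\begin{table}[t]
\centering\small
\begin{tabular}{llp{8.2cm}}
\toprule
 & Work & Main tools, once the spanning trees are known\\
\midrule
\cite{GG18} & $O(m\log^4n)$ & Bough decomposition, repeated contraction, batched path updates and queries, separate algorithms for nested and disjoint subtrees\\
\cite{AB21} & $O(m\log^2n)$ & Rake-compress trees, batched updates and queries, separate algorithms for nested and disjoint subtrees\\
\cite{LMN21} & $O(m\log n)$ if $m\ge n^{1+\varepsilon}$ & Path decomposition, selection of path pairs, Monge matrix search, range queries\\
Here & $O(m\log^4n)$ & One Euler circuit, one prefix recurrence\\
\bottomrule
\end{tabular}
\caption{Monte Carlo minimum cut algorithms of depth $O(\log^3n)$.}
\label{tab:compare}
\end{table}

\section{Background}

\subsection{Karger's Spanning Trees}

A cut \emph{2-respects} a spanning tree if at most two edges of the tree cross it.

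\begin{lemma}[Karger~\cite{Karger00}]\label{lem:trees}
Fix a minimum cut $C$ and a constant $c\ge 1$. With $O(m\log^4n)$ work and $O(\log^3n)$ depth, one can compute a list of $O(\log^2n)$ spanning trees, repetitions allowed, such that with high probability $C$ 2-respects at least $c\ln n$ of its entries.
\end{lemma}

Karger~\cite[Corollary~4.2]{Karger00} obtains $O(\log n)$ trees that include a suitable one with high probability. Repeating each tree $\lceil c\ln n\rceil$ times gives the form above. Appendix~\ref{sec:packing} contains a direct proof for the CREW PRAM.

\subsection{Parallel Primitives}

We use the following classical results.
\begin{enumerate}
\item[(P1)] On inputs of size $N$, these tasks take $O(N\log N)$ work and $O(\log N)$ depth: sorting~\cite{Cole88}, prefix sums and list ranking~\cite{JaJa}, rooting a tree and summing vertex labels over every $v\dn$~\cite{TV85}, and answering $N$ lowest common ancestor queries~\cite{SV88}.
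\item[(P2)] An Euler circuit of a connected graph with $N$ edges and even degrees can be found in $O(\log N)$ time by $O(N)$ processors with concurrent writes~\cite{AV84,AIS84}. Simulating the writes by sorting gives $O(N\log^2N)$ work and $O(\log^2N)$ depth in our model. Parallel edges are handled by subdividing them.
\item[(P3)] A minimum spanning forest can be found with $O((m+n)\log n)$ work and $O(\log n)$ depth, without concurrent reads or writes~\cite{CHL01}.
\end{enumerate}

\section{Parallel Minimum Interval}\label{sec:interval}

Suppose that the vertices are numbered $0,\dots,n-1$. An \emph{interval} is a cut $[i,j]=\{i,\dots,j\}$ with $1\le i\le j\le n-1$. We want an interval of smallest value.

\subsection{The Recurrence}

For $1\le i\le k$, adding vertex $k$ to the possibly empty set $\{i,\dots,k-1\}$ changes the weight of the crossing edges by
\[
g(i,k)=w(\delta(\{k\}))-2\sum_{\{u,k\}\in E,\ i\le u<k}w(\{u,k\}).
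\]
Put $g(i,k)=0$ for $i>k$. The value of $[i,j]$ is then $\sum_{k=1}^{j}g(i,k)$.

Halve $\{1,\dots,n-1\}$ recursively. This gives a binary tree of height $O(\log n)$ whose nodes are \emph{blocks} of consecutive vertices. For a block $B$ and $1\le i\le n-1$, define
\[
S_B(i)=\sum_{k\in B}g(i,k),\qquad
P_B(i)=\min_{j\in B,\ j\ge i}\ \sum_{k\in B,\ k\le j}g(i,k),
\]
where $\min\emptyset=\infty$. If $B$ has left half $L$ and right half $R$, then each $j\in B$ lies in one of them, so
\begin{equation}\label{eq:rec}
S_B(i)=S_L(i)+S_R(i),\qquad P_B(i)=\min\{P_L(i),\ S_L(i)+P_R(i)\}.
\end{equation}

Only a few arguments $i$ matter for each block. Let $N_B$ consist of the vertices of $B$ and their neighbors other than $0$.

\begin{observation}\label{obs:step}
The pair $(S_B(i),P_B(i))$ equals $(S_B(i'),P_B(i'))$, where $i'$ is the smallest element of $N_B$ with $i'\ge i$. If there is no such element, the pair is $(0,\infty)$.
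\end{observation}
\begin{proof}
If $i\notin N_B$, then replacing $i$ by $i+1$ changes neither $g(i,k)$ for $k\in B$ nor the set $\{j\in B: j\ge i\}$. If $i'$ does not exist, then $i$ exceeds every vertex of $B$.
\end{proof}

\subsection{Running Time}

\begin{lemma}\label{lem:interval}
An interval of smallest value can be found with $O(m\log^2n)$ work and $O(\log^2n)$ depth.
\end{lemma}
\begin{proof}
For each block $B$, we tabulate $S_B$ and $P_B$ on $N_B$ in sorted order, and keep a minimizing $j$ with each finite $P_B(i)$. By Observation~\ref{obs:step}, one binary search in this table evaluates both functions at any $i$.

At a leaf $B=\{k\}$, the entry for $i$ is $(g(i,k),g(i,k))$ if $i\le k$, and $(0,\infty)$ otherwise. We get these entries by sorting the neighbors of $k$ and taking prefix sums of the edge weights. At an inner node, we form $N_B=N_L\cup N_R$ by sorting and evaluate~\eqref{eq:rec} for all $i\in N_B$ in parallel. At the root, $P_B(i)$ is the least value of an interval starting at $i$, so we minimize over $i$.

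The blocks of one level are disjoint, so their tables have at most $n+2m$ entries in total. Each of the $O(\log n)$ levels therefore takes $O(m\log n)$ work and $O(\log n)$ depth.
\end{proof}

\section{Parallel Minimum Cuts}

It remains to number the vertices so that a minimum cut becomes an interval. This will prove the main theorem.

\begin{theorem}[Geissmann and Gianinazzi~\cite{GG18}]\label{thm:main}
A minimum cut of an undirected graph with positive integer weights can be found on a CREW PRAM with $O(m\log^4n)$ work and $O(\log^3n)$ depth, by a Monte Carlo algorithm.
\end{theorem}

\subsection{From a spanning tree to an order}\label{sec:order}

Let $T$ be a rooted spanning tree of $G$. The cuts crossed by exactly one edge of $T$ are the sets $v\dn$, for $v$ not the root, and their complements. Let $\tau$ be the least value of such a cut. We number the vertices as follows.

\begin{enumerate}
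\item \emph{Sample.} Form $H\subseteq E$ by taking each edge $e$ of $G$ independently with probability
\[
p(e)=\frac{\min\{w(e),\tau\}}{2\tau}.
\]
\item \emph{Fix parities.} Start a multigraph $M$ with the edges of $H$. For each vertex $v$ other than the root, add the tree edge from $v$ to its parent: once if $|H\cap\delta(v\dn)|$ is odd, and twice if it is even.
\item \emph{Walk.} Follow any Euler circuit of $M$ from the root, and number the vertices $0,\dots,n-1$ in the order of their first visits.
\end{enumerate}

The circuit always exists. The multigraph $M$ contains $T$, so it is connected. Step~2 makes the number of edges of $M$ crossing each $v\dn$ even, so the degrees in $v\dn$ have an even sum. This also holds when $v$ is the root. Subtracting the sums for the children of $v$ shows that $v$ has even degree.

\begin{figure}[t]
\centering
\begin{tikzpicture}[piece/.style={circle,draw,minimum size=1.1cm}]
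\node[piece] (X) at (0,0) {$X$};
\node[piece,fill=black!15] (Z) at (2.6,0) {$Z$};
\node[piece] (Y) at (5.2,0) {$Y$};
\draw[line width=2pt] (X)--(Z);
\draw[line width=2pt] (Z)--(Y);
\draw[dashed,thick] (X) to[bend left=40] node[above] {$H\cap F$} (Y);
\end{tikzpicture}
\caption{The two bold tree edges cross the shaded cut. If the sample avoids the cut and has an odd number of edges between $X$ and $Y$, neither bold edge is doubled.}
\label{fig:parts}
\end{figure}

\begin{lemma}\label{lem:order}
Let $C$ be a cut of value at most $\tau$ that 2-respects $T$. With probability at least $1/12$, either $C$ or $V\setminus C$ is an interval of the numbering.
\end{lemma}
\begin{proof}
It suffices that exactly two edges of $M$ cross $C$. The circuit then enters the side not containing the root once, visits all its vertices, and leaves it for good. These vertices receive consecutive positive numbers.

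By the union bound,
\begin{equation}\label{eq:miss}
\Pr[H\cap\delta(C)=\emptyset]\ \ge\ 1-\frac{w(\delta(C))}{2\tau}\ \ge\ \frac12 .
\end{equation}
If only one tree edge crosses $C$, this event is enough: Step~2 adds that edge twice, and nothing else in $M$ crosses $C$.

Suppose that two tree edges cross $C$. Removing them splits $T$ into a middle part $Z$ and two outer parts $X$ and $Y$, with $\delta(C)=\delta(Z)$; see Figure~\ref{fig:parts}. The root may lie in any part. Let $F$ be the set of edges of $G$ between $X$ and $Y$. Each of $X$ and $Y$ is crossed by exactly one tree edge, so
\begin{equation}\label{eq:heavy}
2w(F)=w(\delta(X))+w(\delta(Y))-w(\delta(Z))\ \ge\ \tau+\tau-\tau=\tau .
\end{equation}
Hence $\sum_{e\in F}2p(e)\ge\min\{w(F),\tau\}/\tau\ge1/2$. Since $0\le 2p(e)\le1$ for every edge,
\[
\mathbb{E}\bigl[(-1)^{|H\cap F|}\bigr]=\prod_{e\in F}(1-2p(e))\le \exp(-1/2)<\frac23 .
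\]
Thus $|H\cap F|$ is odd with probability more than $1/6$. As $F$ and $\delta(C)$ are disjoint, this event is independent of the one in~\eqref{eq:miss}. Both occur with probability at least $1/12$.

In that case $H\cap\delta(X)=H\cap\delta(Y)=H\cap F$ has odd size. Step~2 therefore adds each of the two crossing tree edges once, and no other edge of $M$ crosses $C$.
\end{proof}

\subsection{Generating the order}

\begin{lemma}\label{lem:cost}
Given $T$, the numbering can be computed with $O(m\log^2n)$ work and $O(\log^2n)$ depth.
\end{lemma}
\begin{proof}
We find $\tau$ as in~\cite{Karger00}. Let every edge $e$ of $G$ contribute $w(e)$ to each of its endpoints and $-2w(e)$ to their lowest common ancestor. Its total contribution to $v\dn$ is $w(e)$ if it crosses $v\dn$, and zero otherwise. So subtree sums give all values $w(\delta(v\dn))$. Similarly, $|H\cap\delta(v\dn)|$ has the parity of the sum of the $H$-degrees over $v\dn$. By (P1), Steps~1 and~2 take $O(m\log n)$ work and $O(\log n)$ depth.

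The multigraph $M$ has at most $m+2n$ edges, so (P2) finds the circuit within the stated bounds. List ranking and sorting then yield the order of first visits.
\end{proof}

\subsection{Extracting the minimum cut}

The whole algorithm is as follows.
\begin{enumerate}
\item Compute the list of spanning trees of Lemma~\ref{lem:trees}.
\item For each entry, independently and in parallel, number the vertices as in Section~\ref{sec:order} and find an interval of smallest value in $G$.
\item Return the best of these intervals.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first step takes $O(m\log^4n)$ work and $O(\log^3n)$ depth. By Lemmas~\ref{lem:interval} and~\ref{lem:cost}, each of the $O(\log^2n)$ entries takes $O(m\log^2n)$ work and $O(\log^2n)$ depth. This gives the bounds.

Fix a minimum cut $C$. Its value is at most $\tau$ for every tree. With high probability, $C$ 2-respects at least $c\ln n$ entries. Given such a list, Lemma~\ref{lem:order} shows that some numbering makes $C$ or its complement an interval, except with probability at most $(11/12)^{c\ln n}\le n^{-c/12}$. Every interval is a cut of $G$, so the best interval is then a minimum cut. The constant $c$ is arbitrary, and the theorem follows.
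\end{proof}

\section{Conclusion}

A random sample and a parity correction reduce the search in a spanning tree to a search among intervals. One run takes $O(m\log^2n)$ work and $O(\log^2n)$ depth. By Lemma~\ref{lem:order}, it returns with constant probability a cut at least as good as every cut that 2-respects the tree. Unlike the output of the subroutine in~\cite{GG18}, this cut need not itself 2-respect the tree, which is harmless for finding a minimum cut.

As in~\cite{GG18}, only the construction of the trees uses depth $O(\log^3n)$. It would be interesting to know whether suitable vertex orders can be sampled without packing trees first.

\appendix
\section{Packing the spanning trees}\label{sec:packing}

We prove Lemma~\ref{lem:trees}. The argument is the standard one: it samples a skeleton~\cite{Karger99,Karger00} and packs trees greedily~\cite{PST95,TK00}. It uses the following sampling theorem.

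\begin{theorem}[Karger~\cite{Karger99}]\label{thm:sampling}
For all constants $0<\varepsilon<1$ and $d>0$ there is a constant $\gamma$ with the following property. Keep the edges of an $n$-vertex multigraph independently, each with its own probability. If every cut has at least $\gamma\ln n$ kept crossing edges in expectation, then with probability at least $1-n^{-d}$, every cut has between $1-\varepsilon$ and $1+\varepsilon$ times its expected number.
\end{theorem}

\paragraph{Guessing the value.}
Let $\beta$ be the weight of a lightest edge of a maximum spanning tree. Every cut is crossed by a tree edge, and the cut obtained by removing this lightest edge is crossed only by edges of weight at most $\beta$. So $\beta\le\lambda\le m\beta$, and one of the guesses $\mu=2^i\beta$ with $0\le i\le\lceil\log_2m\rceil$ satisfies $\lambda\le\mu\le2\lambda$.

Let $K=\Theta(\log n)$ be a sufficiently large integer, and let $R=O(\log^2n)$ be the least power of two that is at least $20K\ln(mK)$. Start the list with the maximum spanning tree, and run these steps for all guesses in parallel.
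\begin{enumerate}
\item Make $K$ copies of each edge $e$, and keep each copy independently with probability $\min\{w(e),\mu\}/\mu$. Call the resulting multigraph $\Gamma$. If it is disconnected, drop the guess.
\item Give each edge of $\Gamma$ load $0$. Repeat $R$ times: find a minimum spanning tree of $\Gamma$ with respect to the loads, and raise the load of each of its edges by $1$.
\item Draw $\Theta(\log n)$ of these $R$ trees uniformly and independently, and add them to the list.
\end{enumerate}

\paragraph{Running time.}
In each round of Step~2 we select a least loaded copy of each edge present in $\Gamma$ and apply (P3). This takes $O(m\log n)$ work and $O(\log n)$ depth. There are $O(\log^2n)$ rounds for each of $O(\log n)$ guesses, and they dominate the cost. This gives $O(m\log^4n)$ work and $O(\log^3n)$ depth. The list has $O(\log^2n)$ entries.

\paragraph{Correctness.}
Consider a guess with $\lambda\le\mu\le2\lambda$, and put $\alpha=K\lambda/\mu\in[K/2,K]$. The expected number of edges of $\Gamma$ crossing a cut is at least $\alpha$, with equality for $C$. Apply Theorem~\ref{thm:sampling} with $\varepsilon=1/21$, and put $\kappa=20\alpha/21\le K$. With high probability, every cut is crossed by at least $\kappa$ edges of $\Gamma$, and $C$ by at most $1.1\kappa$. Assume that this holds.

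At the start of a round, let $y(e)=1.2^{\mathrm{load}(e)}$, and let $\Phi$ be the sum of $y$ over $\Gamma$. The tree $T$ chosen in this round is also a minimum spanning tree for $y$. We claim that $y(T)\le2\Phi/\kappa$. For $t\ge0$, let $q$ be the number of components formed by the edges with $y\le t$. Then $T$ has exactly $q-1$ edges with $y>t$. If $q\ge2$, then $\Gamma$ has at least $q\kappa/2$ such edges, because at least $\kappa$ edges leave each component. So the first count is always at most $2/\kappa$ times the second, and integrating over $t$ proves the claim.

A round increases $\Phi$ by $0.2\,y(T)\le0.4\,\Phi/\kappa$. Initially $\Phi\le mK\le\exp(0.05R/\kappa)$, so at the end $\Phi\le\exp(0.45R/\kappa)$. As $\ln1.2>0.18$, every final load is at most $2.5R/\kappa$. The $R$ trees together therefore cross $C$ at most $1.1\kappa\cdot2.5R/\kappa=2.75R$ times.

Suppose that $C$ 2-respects a fraction $f$ of them. Every tree crosses $C$ at least once, so $f+3(1-f)\le2.75$, that is, $f\ge1/8$. By a Chernoff bound, Step~3 with a large enough constant draws at least $c\ln n$ such trees with high probability. \qed

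\end{document}
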